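\documentclass[runningheads]{llncs}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,mathrsfs,enumitem}

\newcommand{\B}{\mathscr{B}}
\newcommand{\C}{\mathscr{C}}
\newcommand{\D}{\mathscr{D}}
\newcommand{\M}{\mathscr{M}}
\newcommand{\N}{\mathscr{N}}
\newcommand{\R}{\mathfrak{R}}
\newcommand{\At}{\mathrm{At}}
\newcommand{\Mod}{\mathrm{Mod}}
\newcommand{\IL}{\mathrm{IL}}
\newcommand{\ML}{\mathrm{ML}}
\newcommand{\Grz}{\mathit{Grz}}
\newcommand{\cont}{\mathfrak{c}}
\newcommand{\imp}{\rightsquigarrow}

\begin{document}

\title{Base-extension Semantics for\\ Every Normal Extension of S4}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Base-extension Semantics for Every Normal Extension of S4}
\institute{}
\maketitle

\begin{abstract}
Base-extension semantics is a form of proof-theoretic semantics in which validity is generated from derivability in systems of atomic rules. Eckhardt and Pym extended it to classical modal logic by adding a relation between bases. We give a semantics with no such relation, on Sandqvist's bases for intuitionistic logic. A formula is evaluated relative to a basic sentence that acts as absurdity, each sentence letter is represented by one basic sentence for each absurdity, and $\square$ quantifies over all absurdities. We prove that the resulting logic is exactly $S4$ and that G\"odel's translation preserves and reflects support at each base. Every normal extension of $S4$, whether Kripke complete or not, is exactly the logic supported by a single base, obtained by adding atomic axioms to one fixed decidable base. A variant with a restricted quantifier covers every normal modal logic. We also determine which extensions of $S4$ arise from frame conditions on the modal relations of Eckhardt and Pym, with two necessary amendments to their definition. They are the least modal companions of the superintuitionistic logics that are complete for frames of at most continuum size and closed under one explicit rule. In particular, no frame condition on those relations yields $S5$.
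\end{abstract}

\section{Introduction}

Proof-theoretic semantics explains the logical constants by the inferences in which they figure. It is the mathematical side of inferentialism \cite{Brandom}, and part of its appeal is that no model has to be chosen before a connective has a meaning.

One branch of the subject, due to Prawitz and Dummett \cite{Dummett,Prawitz}, concerns the validity of proofs. The other, base-extension semantics (B-eS), concerns the validity of formulas. It starts from derivability in a base of atomic rules and explains the connectives by quantifying over extensions of the base. Production rules give classical logic \cite{Makinson,Sandqvist2009}. Rules that may discharge assumptions give intuitionistic propositional logic (IPL), provided that $\vee$ and $\bot$ are explained by their atomic consequences \cite{Sandqvist2015}.

Eckhardt and Pym \cite{EP} gave a B-eS for $K$, $KT$, $K4$, and $S4$ by equipping the classical bases with a \emph{modal relation} and imposing the usual frame conditions on it. They found that the euclidean condition does not give the expected logic, and later treated $S5$ with a different notion of modal relation \cite{EPS5}. Buzoku and Pym \cite{BP} treat intuitionistic modal logics by admitting labels and relational assumptions into bases. In each case an accessibility structure is supplied in addition to base extension. The questions left open in \cite{EP} include how the B-eS of $S4$ is related to that of IPL, given the translations between these logics, and how far the correspondence between axioms and frame conditions extends.

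We address both questions for all normal extensions of $S4$ at once. These are the \emph{modal companions} of the superintuitionistic logics. Our results are the following.

\begin{enumerate}
\item Sandqvist's intuitionistic bases carry a classical modal semantics that needs no modal relation. Sandqvist's own semantics is recovered from it, base by base, by G\"odel's translation (Theorem~\ref{thm:godel}).
\item Its logic is $S4$. Above one decidable base, modal support coincides with atomic derivability. Adding atomic axioms to that base gives exactly any prescribed normal extension of $S4$, including $S5$ and the Kripke incomplete ones (Theorem~\ref{thm:main} and Corollary~\ref{cor:all}).
\item If sentence letters are instantiated only by formulas built from basic sentences, the logics of bases are exactly the \emph{greatest} companions (Theorem~\ref{thm:greatest}).
\item Frame conditions on the modal relations of \cite{EP}, amended as in Definition~\ref{def:relation}, yield no extensions of $S4$ other than \emph{least} companions, and we determine which of these they yield (Theorem~\ref{thm:frames}).
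\end{enumerate}

Our strategy starts from the fact that intuitionistic logic becomes classical once a sentence $q$ is taken as absurdity and everything is doubly negated relative to $q$. We call a formula necessary when it holds whichever basic sentence is so taken. The shape of this clause is due to Flagg and Friedman \cite{FF}, who used a finite set of formulas as absurdities to interpret epistemic systems in intuitionistic ones. Our proofs of soundness and of Theorem~\ref{thm:godel} follow their calculations. The role of such double negations in Sandqvist's semantics has been studied in terms of nuclei and continuations in \cite{GPRR,PRR}.

The Flagg--Friedman translation is not faithful \cite{Inoue}, and the main work lies in completeness. We let a sentence letter be represented by different basic sentences for different absurdities. The translation of $S4$ into IPL in \cite{GT} likewise uses several atoms for each letter, but it depends on the formula translated and on its finite models. We need one base that serves for all formulas and all extensions of $S4$. We obtain it by combining Sandqvist's simulation base \cite{Sandqvist2015} with a selection argument for Boolean algebras, using neither Kripke models nor maximally-consistent bases.

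Section~\ref{sec:ipl} recalls the B-eS for IPL, and Section~\ref{sec:modal} the facts that we need about modal logics. In Section~\ref{sec:semantics}, we define the semantics and compare it with Sandqvist's. Section~\ref{sec:completeness} proves soundness and completeness. Section~\ref{sec:greatest} treats greatest companions, and Section~\ref{sec:K} adapts the argument to arbitrary normal modal logics. Finally, Section~\ref{sec:frames} determines the reach of frame conditions.

\section{Intuitionistic Base-extension Semantics}
\label{sec:ipl}

We follow \cite{Sandqvist2015}. Let $\At$ be a countably infinite set of basic sentences $p,q,r,\dots$.

\begin{definition}
A \emph{base rule} has the form $(P_1\Rightarrow q_1),\dots,(P_n\Rightarrow q_n)\Rightarrow r$, where $n\geq 0$ and each $P_i\subseteq\At$ is finite. It is a \emph{production rule}, written $q_1,\dots,q_n\Rightarrow r$, if every $P_i$ is empty. A \emph{base} is a set of base rules. For finite $S\subseteq\At$, derivability $S\vdash_\B p$ is generated by two clauses:
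\begin{itemize}
\item $S\vdash_\B p$ if $p\in S$;
\item $S\vdash_\B r$ if the rule above is in $\B$ and $S\cup P_i\vdash_\B q_i$ for all $i$.
\end{itemize}
For any $S\subseteq\At$, we write $\B+S$ for $\B\cup\{\Rightarrow s: s\in S\}$.
\end{definition}

The following is standard, by induction on derivations (cf.\ \cite{Sandqvist2015}).

\begin{lemma}
\label{lem:atomic}
We have $\vdash_{\B+S}p$ iff $S_0\vdash_\B p$ for some finite $S_0\subseteq S$. Moreover, $p\vdash_\B q$ iff every extension of $\B$ that derives $p$ derives $q$.
\end{lemma}

We write $\imp$ for intuitionistic implication and keep $\to$ for classical implication.

\begin{definition}
Support for intuitionistic formulas over $\At$ is defined as follows:
\[
\begin{array}{l@{\quad}c@{\quad}l}
\Vdash_\B p & \mbox{iff} & \vdash_\B p\\
\Vdash_\B \bot & \mbox{iff} & \vdash_\B r \mbox{ for all } r\in\At\\
\Vdash_\B \alpha\wedge\beta & \mbox{iff} & \Vdash_\B\alpha \mbox{ and } \Vdash_\B\beta\\
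\Vdash_\B \alpha\imp\beta & \mbox{iff} & \mbox{for all $\C\supseteq\B$, if $\Vdash_\C\alpha$, then $\Vdash_\C\beta$}\\
\Vdash_\B \alpha\vee\beta & \mbox{iff} & \mbox{for all $\C\supseteq\B$ and $r\in\At$,}\\
&& \mbox{if $\Vdash_\C\alpha\imp r$ and $\Vdash_\C\beta\imp r$, then $\vdash_\C r$.}
\end{array}
\]
We write $[\alpha]$ for the set of bases that support $\alpha$.
\end{definition}

The sets of bases that are closed under extension form a complete Heyting algebra $\mathcal U$. Its meets and joins are intersections and unions, and $\B\in U\imp V$ iff every extension of $\B$ in $U$ is in $V$. Each $[\alpha]$ belongs to $\mathcal U$.

For an element $e$ of any Heyting algebra $H$, put
\[
j_e u=(u\imp e)\imp e,\qquad H_e=\{u\in H: j_eu=u\}.
\]
We use the following familiar facts about relative double negation without comment (see \cite{FF,Johnstone}).
\begin{itemize}
\item The map $j_e$ is idempotent, preserves finite meets, and satisfies $u\leq j_eu$. Also $j_eu\imp j_ev=u\imp j_ev$, and $j_eu=e$ whenever $u\leq e$.
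\item The set $H_e$ consists of the elements $u\imp e$. It is a Boolean algebra with least element $e$. Its meet and implication are those of $H$, and the join of $j_eu$ and $j_ev$ is $j_e(u\vee v)$.
\end{itemize}
In $\mathcal U$ we abbreviate $j_{[q]}$ to $j_q$. The clause for disjunction then reads
\begin{equation}
\label{eq:or}
[\alpha\vee\beta]=\bigcap_{r\in\At} j_r([\alpha]\cup[\beta]).
\end{equation}
The next lemma is a form of the observation behind Sandqvist's soundness proof; see also \cite{PRR}.

\begin{lemma}
\label{lem:closed}
For every $\alpha$, $[\alpha]=\bigcap_{r\in\At}j_r[\alpha]$.
\end{lemma}

\begin{proof}
Each $[\alpha]$ is an intersection of sets of the form $V\imp[r]$ with $V\in\mathcal U$. This is immediate for basic sentences, $\bot$, and disjunctions. It passes to conjunctions, and it passes to implications because $U\imp\bigcap_i(V_i\imp[r_i])=\bigcap_i((U\cap V_i)\imp[r_i])$. If $[\alpha]\subseteq V\imp[r]$, then $j_r[\alpha]\subseteq V\imp[r]$. So $\bigcap_rj_r[\alpha]\subseteq[\alpha]$, and the converse inclusion is trivial.
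\qed
\end{proof}

\section{Hilbert Systems, Kripke Semantics, and Modal Companions}
\label{sec:modal}

Logics are formulated with a countably infinite set of \emph{letters} $x,y,\dots$, disjoint from $\At$.

\begin{definition}
Modal formulas are generated by the grammar
\[
\phi::= x\mid p\mid\bot\mid\phi\to\phi\mid\square\phi,
\]
with $\neg,\top,\wedge,\vee,\leftrightarrow,\lozenge$ defined classically. We allow letters in intuitionistic formulas too. A formula of either language is \emph{pure} if it contains no basic sentences, and \emph{ground} if it contains no letters.
\end{definition}

The Hilbert system for $K$ has as axioms all instances of tautologies and of $\square(\phi\to\psi)\to(\square\phi\to\square\psi)$. Its rules are modus ponens (MP) and necessitation (NEC). The system for $S4$ adds $\square\phi\to\phi$ and $\square\phi\to\square\square\phi$. A \emph{normal modal logic} is a set of pure formulas that contains the pure axioms of $K$ and is closed under MP, NEC, and substitution. The logic $\Grz$ is the least normal extension of $S4$ containing $\square(\square(x\to\square x)\to x)\to x$. A \emph{superintuitionistic logic} is a set of pure intuitionistic formulas that contains IPL and is closed under MP and substitution.

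An \emph{$S4$-algebra} is a Boolean algebra with an operation $\square$ that preserves finite meets and satisfies $\square\square a=\square a\leq a$. Its \emph{open} elements, those with $u=\square u$, form a Heyting algebra in which $u\imp v=\square(u\to v)$.

We use Kripke frames, models, and bisimulations as in \cite{CZ}. The frames of $S4$ are the preorders. The \emph{skeleton} of a preorder is the poset of its clusters.

\begin{definition}
G\"odel's translation $T$ puts $\square$ before each letter and basic sentence, commutes with $\bot$, $\wedge$, and $\vee$, and has $T(\alpha\imp\beta)=\square(T\alpha\to T\beta)$. A normal extension $L$ of $S4$ is a \emph{modal companion} of the superintuitionistic logic $\rho L=\{\alpha: T\alpha\in L\}$. For superintuitionistic $J$, let $\tau J$ and $\sigma J$ be the least normal extensions of $S4$ and of $\Grz$, respectively, that contain $\{T\alpha:\alpha\in J\}$.
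\end{definition}

The following results are due to Dummett and Lemmon, Maksimova and Rybakov, Blok, Esakia, and Zakharyaschev; see \cite[Sections 3.9, 8.3, and 9.6]{CZ}. They are used only in Sections~\ref{sec:greatest} and~\ref{sec:frames}.

\begin{theorem}
\label{thm:known}
Let $J$ be a superintuitionistic logic.
\begin{enumerate}
\item Its least and greatest modal companions are $\tau J$ and $\sigma J$. Every normal extension $L$ of $\Grz$ equals $\sigma\rho L$.
\item An $S4$-algebra that is generated as a Boolean algebra by its open elements validates $\Grz$.
\item A preorder validates $\tau J$ iff its skeleton validates $J$.
\item If $J$ is the logic of a class of posets, then $\tau J$ is the logic of the preorders whose skeletons are isomorphic to members of that class.
\end{enumerate}
\end{theorem}

\section{Proof-theoretic Semantics for Modal Logic}
\label{sec:semantics}

A basic sentence, once derived, remains derivable. It therefore cannot by itself represent a letter that holds without holding necessarily. We represent a letter $x$ by a family of basic sentences $x_q$, where $x_q$ may be read as saying that the denial of $x$ reduces to $q$.

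Formally, we take $\At$ to be freely generated from countably infinitely many \emph{primitive} sentences by the operations $q\mapsto x_q$, one for each letter $x$. This is only a way of indexing a countably infinite set, and Section~\ref{sec:ipl} is unaffected. The subscripts resemble the labels of \cite{BP}, but there are no relational sentences, and derivability takes no notice of subscripts. Section~\ref{sec:greatest} shows exactly what can be done without them.

\begin{definition}
\label{def:support}
Support of a modal formula at a base $\B$, \emph{with absurdity} $q\in\At$, is defined as follows:
\[
\begin{array}{l@{\quad}c@{\quad}l}
\Vdash^q_\B \bot & \mbox{iff} & \vdash_\B q\\
\Vdash^q_\B p & \mbox{iff} & \mbox{for all $\C\supseteq\B$, if $p\vdash_\C q$, then $\vdash_\C q$}\\
\Vdash^q_\B x & \mbox{iff} & \mbox{for all $\C\supseteq\B$, if $x_q\vdash_\C q$, then $\vdash_\C q$}\\
\Vdash^q_\B \phi\to\psi & \mbox{iff} & \mbox{for all $\C\supseteq\B$, if $\Vdash^q_\C\phi$, then $\Vdash^q_\C\psi$}\\
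\Vdash^q_\B \square\phi & \mbox{iff} & \mbox{for all $\C\supseteq\B$, if every $\D\supseteq\C$ with $\Vdash^*_\D\phi$ derives $q$,}\\
&&\mbox{then $\vdash_\C q$.}
\end{array}
\]
Here $\Vdash^*_\D\phi$ means that $\Vdash^r_\D\phi$ for every $r\in\At$, and we then say that $\D$ \emph{supports} $\phi$. A formula is \emph{valid} if every base supports it.
\end{definition}

Like Sandqvist's clauses for $\vee$ and $\bot$, the clause for $\square$ quantifies only over extensions and basic sentences. Write $\phi^q=\{\B:{}\Vdash^q_\B\phi\}$ and $\phi^*=\bigcap_r\phi^r$. By Lemma~\ref{lem:atomic}, the definition amounts to the following equations in $\mathcal U$:
\begin{gather*}
\bot^q=[q],\qquad p^q=j_q[p],\qquad x^q=j_q[x_q],\\
(\phi\to\psi)^q=\phi^q\imp\psi^q,\qquad(\square\phi)^q=j_q\phi^*.
\end{gather*}
In particular, support is preserved by base extension. Moreover, $\phi\mapsto\phi^q$ takes its values in the Boolean algebra $\mathcal U_{[q]}$ and respects the classical connectives.

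We can now compare the two semantics.

\begin{theorem}
\label{thm:godel}
For every base $\B$ and every ground intuitionistic formula $\alpha$,
\[
\Vdash_\B\alpha\quad\mbox{iff}\quad\Vdash^*_\B T\alpha.
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:closed}, it suffices to show that $(T\alpha)^q=j_q[\alpha]$ for all $q$. We use induction on $\alpha$.

Lemma~\ref{lem:closed} gives $p^*=[p]$, so $(\square p)^q=j_q[p]$. Since $[\bot]\subseteq[q]$, we have $j_q[\bot]=[q]=\bot^q$. The case of $\wedge$ holds because $j_q$ preserves meets.

For $\vee$, the induction hypothesis gives $(T\alpha\vee T\beta)^q=j_q([\alpha]\cup[\beta])$. By (\ref{eq:or}), $[\alpha]\cup[\beta]\subseteq[\alpha\vee\beta]\subseteq j_q([\alpha]\cup[\beta])$, so this is $j_q[\alpha\vee\beta]$.

For $\imp$, the induction hypothesis gives $(T\alpha\to T\beta)^r=[\alpha]\imp j_r[\beta]$. Intersecting over $r$ and using Lemma~\ref{lem:closed}, we obtain $(T\alpha\to T\beta)^*=[\alpha\imp\beta]$. Now apply $j_q$.
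\qed
\end{proof}

Thus Sandqvist's disjunction is classical disjunction, required to hold for every choice of absurdity.

\section{Soundness and Completeness}
\label{sec:completeness}

Fix a computable bijection $\phi\mapsto\phi^\flat$ from the pure modal formulas to the primitive sentences, and put $\Gamma^\flat=\{\gamma^\flat:\gamma\in\Gamma\}$. The following is our main theorem.\footnote{We use `soundness' and `completeness' as in \cite{Sandqvist2015}. The names are interchanged in \cite{EP,Makinson}.}

\begin{theorem}
\label{thm:main}
There is a base $\N$, which is a decidable set of rules, such that for all $\C\supseteq\N$ and all pure $\phi$,
\[
\Vdash^*_\C\phi\quad\mbox{iff}\quad\vdash_\C\phi^\flat,
\]
and the following are equivalent for every set $\Gamma\cup\{\phi\}$ of pure formulas:
\begin{enumerate}
\item Consequence in B-eS: every base that supports all of $\Gamma$ supports $\phi$;
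\item Support at one base: $\N+\Gamma^\flat$ supports $\phi$;
\item Derivability: $\phi$ follows from $\Gamma$ and the axioms of $S4$ by MP and NEC.
\end{enumerate}
\end{theorem}

\begin{corollary}
\label{cor:all}
A pure formula is valid iff it is a theorem of $S4$. For every normal extension $L$ of $S4$, the pure formulas supported by $\N+L^\flat$ are exactly the members of $L$.
\end{corollary}

The corollary consists of the cases $\Gamma=\emptyset$ and $\Gamma=L$. If $L$ is given by axiom schemata, it suffices to take their pure instances for $\Gamma$. For example, $S5$ is obtained by adding to $\N$ the axioms $\Rightarrow(\lozenge\phi\to\square\lozenge\phi)^\flat$. The corollary applies equally to logics that have no adequate class of Kripke frames, such as Fine's \cite{Fine}.

We begin with the step from (3) to (1).

\begin{lemma}[Soundness]
\label{lem:sound}
The modal formulas supported by a base include all axioms of $S4$ and are closed under MP and NEC.
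\end{lemma}

\begin{proof}
Instances of tautologies are valid because $\phi\mapsto\phi^q$ is a Boolean evaluation. The clause for $\to$ gives $(\phi\to\psi)^*\cap\phi^*\subseteq\psi^*$, which is closure under MP. Applying $j_q$ to this inclusion gives the distribution axiom.

From $\phi^*\subseteq\phi^q=j_q\phi^q$ we obtain $\phi^*\subseteq(\square\phi)^q\subseteq\phi^q$. The second inclusion gives $\square\phi\to\phi$. Intersecting over $q$ gives $(\square\phi)^*=\phi^*$. This yields closure under NEC, and also $(\square\square\phi)^q=(\square\phi)^q$.
\qed
\end{proof}

For completeness, we let basic sentences name formulas, as in \cite{Sandqvist2015}. The difficulty is that they can name only open formulas, which behave intuitionistically. We must therefore express an arbitrary formula by an open one for each absurdity. This has to respect the classical connectives, and the expressions for $\phi$ must together amount to $\square\phi$. There are four steps:
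\begin{enumerate}
\item Simulate a Heyting algebra by a base.
\item Show that suitable meet-preserving maps lie below Boolean homomorphisms.
\item For each $\phi$, obtain a homomorphism that takes $\phi$ to the absurdity $\square\phi$.
\item Use these homomorphisms to fix what the sentences $x_q$ name.
\end{enumerate}

Let $H$ be a Heyting algebra and $e:\At\to H$ a surjection. For finite $P$, write $e(P)=\bigwedge_{p\in P}e(p)$. Let $\N(e)$ consist of all rules $(P_1\Rightarrow q_1),\dots,(P_n\Rightarrow q_n)\Rightarrow r$ such that
\[
\bigwedge_i\big(e(P_i)\imp e(q_i)\big)\leq e(r).
\]
For $u\in H$, let $\langle u\rangle$ be the set of extensions of $\N(e)$ that derive some $p$ with $e(p)=u$. We write $U\approx V$ when $U$ and $V$ contain the same extensions of $\N(e)$. Intersections and $\imp$ respect $\approx$.

\begin{lemma}
\label{lem:simulate}
\begin{enumerate}
\item The map $u\mapsto\langle u\rangle$ is monotone, $[p]\approx\langle e(p)\rangle$, and $\langle u\rangle\imp\langle v\rangle\approx\langle u\imp v\rangle$. Hence $j_q\langle u\rangle\approx\langle j_{e(q)}u\rangle$.
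\item $\N(e)+S$ derives $p$ iff $e(S_0)\leq e(p)$ for some finite $S_0\subseteq S$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The first two claims hold because $p\Rightarrow p'$ is in $\N(e)$ whenever $e(p)\leq e(p')$. For the third, let $p,p',r$ have the values $u$, $v$, $u\imp v$. Both $r,p\Rightarrow p'$ and $(p\Rightarrow p')\Rightarrow r$ are in $\N(e)$. So an extension $\C$ derives $r$ iff $p\vdash_\C p'$, and Lemma~\ref{lem:atomic} applies.

(2) If $e(S_0)\leq e(p)$, then the production rule $S_0\Rightarrow p$ is in $\N(e)$. For the converse, by Lemma~\ref{lem:atomic} it suffices to show that $S_0\vdash_{\N(e)}p$ implies $e(S_0)\leq e(p)$. This is an induction on derivations. At an application of a rule, the hypotheses $e(S_0)\wedge e(P_i)\leq e(q_i)$ give $e(S_0)\leq\bigwedge_i(e(P_i)\imp e(q_i))\leq e(r)$.
\qed
\end{proof}

The second step is an algebraic relative of Michael's zero-dimensional selection theorem \cite{Michael} and of Halmos's constants of monadic algebras \cite{Halmos}. The target algebra need not be complete. This matters because the values of the homomorphism must be named by basic sentences.

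\begin{lemma}
\label{lem:select}
Let $A$ and $D$ be Boolean algebras, with $A$ countable. Let $l:A\to D$ preserve $0$, $1$, and $\wedge$. Then there is a Boolean homomorphism $h:A\to D$ with $l(b)\leq h(b)$ for all $b$.
\end{lemma}

\begin{proof}
Enumerate $A$ as $b_0,b_1,\dots$. Put $l_0=l$ and
\[
l_{n+1}(c)=l_n(b_n\to c)\wedge\big(l_n(\neg b_n)\to l_n(c)\big).
\]
Suppose that $l_n$ preserves $0$, $1$, and $\wedge$. As functions of $c$, both conjuncts preserve $1$ and $\wedge$, and both are at least $l_n(c)$. Also $l_{n+1}(0)=l_n(\neg b_n)\wedge\neg l_n(\neg b_n)=0$. So $l_0\leq l_1\leq\cdots$, and all these maps preserve $0$, $1$, and $\wedge$.

Put $d=l_n(\neg b_n)$. For $m>n$ we have $l_m(b_n)\geq l_{n+1}(b_n)\geq\neg d$ and $l_m(\neg b_n)\geq d$. The meet of $l_m(b_n)$ and $l_m(\neg b_n)$ is $0$, so $l_m(b_n)=\neg d$ and $l_m(\neg b_n)=d$. Hence the sequence $l_m(b)$ is eventually constant for every $b$. Let $h(b)$ be its eventual value. Then $h\geq l$, and $h$ preserves meets and complements.
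\qed
\end{proof}

\begin{lemma}
\label{lem:key}
Let $A$ be a countable $S4$-algebra and $H$ its Heyting algebra of open elements. For every $a\in A$ there is a Boolean homomorphism $h_a:A\to H_{\square a}$ such that
\begin{enumerate}
\item $h_a(u)=j_{\square a}u$ for all $u\in H$;
\item $\square b\leq h_a(b)$ for all $b\in A$, with equality when $b=a$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $l(b)=j_{\square a}\square(a\vee b)$. This map preserves $1$ and $\wedge$, and $l(0)=\square a$ is the least element of $H_{\square a}$. Let $h_a\geq l$ be given by Lemma~\ref{lem:select}.

For open $u$ we have $l(u)\geq j_{\square a}u$ and $l(\neg u)\geq\square(\square a\vee\neg u)=u\imp\square a$. These two lower bounds are complementary in $H_{\square a}$, and so are $h_a(u)$ and $h_a(\neg u)$. This proves (1).

It follows that $\square b\leq j_{\square a}\square b=h_a(\square b)\leq h_a(b)$. Finally, $l(\neg a)=1$, so $h_a(a)$ is the least element $\square a$.
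\qed
\end{proof}

For the last step, let $A$ be the Lindenbaum algebra of $S4$ on the pure formulas, and $H$ its algebra of open elements. We identify a pure formula with its class in $A$. By recursion on basic sentences, define $a(q)\in A$ and $e(q)\in H$ by
\[
a(\phi^\flat)=\phi,\qquad a(x_q)=h_{a(q)}(x),\qquad e(q)=\square a(q).
\]
Abbreviate $h_{a(q)}:A\to H_{e(q)}$ to $h_q$. The map $e$ is onto $H$, because $e(\phi^\flat)=\square\phi$. Also $e(x_q)=h_q(x)$, because $h_q(x)$ is open. We put $\N=\N(e)$.

For an arbitrary modal formula $\phi$, let $|\phi|\in A$ be the result of interpreting each letter as itself and each basic sentence $p$ as $e(p)$.

\begin{lemma}
\label{lem:truth}
For every modal formula $\phi$ and every $q$, we have $\phi^q\approx\langle h_q|\phi|\rangle$ and $\phi^*\approx\langle\square|\phi|\rangle$.
\end{lemma}

\begin{proof}
For a given $\phi$, the first claim for all $q$ implies the second. Indeed, every element of $A$ is $a(r)$ for some $r$. So, by Lemma~\ref{lem:key}(2), $\square|\phi|$ is the least of the elements $h_r|\phi|$, and $\bigcap_r\langle h_r|\phi|\rangle=\langle\square|\phi|\rangle$.

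We prove the first claim by induction on $\phi$, using Lemmas~\ref{lem:simulate}(1) and~\ref{lem:key}(1):
\begin{align*}
\bot^q&=[q]\approx\langle e(q)\rangle=\langle h_q(0)\rangle,\\
p^q&=j_q[p]\approx\langle j_{e(q)}e(p)\rangle=\langle h_q|p|\rangle,\\
x^q&=j_q[x_q]\approx\langle j_{e(q)}h_q(x)\rangle=\langle h_q(x)\rangle,\\
(\phi\to\psi)^q&\approx\langle h_q|\phi|\imp h_q|\psi|\rangle=\langle h_q|\phi\to\psi|\rangle,\\
(\square\phi)^q&=j_q\phi^*\approx\langle j_{e(q)}\square|\phi|\rangle=\langle h_q|\square\phi|\rangle.
\end{align*}
The third line uses $h_q(x)\in H_{e(q)}$, and the fourth that implication in $H_{e(q)}$ is $\imp$.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
Since $S4$ is decidable, the operations and order of $A$ are computable. The construction in Lemma~\ref{lem:select} gives $h(b_n)=l_{n+1}(b_n)$, so $h_a(b)$ is computable from $a$ and $b$. Hence $e$ is computable and $\N$ is decidable.

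For pure $\phi$, Lemma~\ref{lem:truth} gives $\phi^*\approx\langle\square\phi\rangle\approx[\phi^\flat]$, which is the displayed equivalence. In particular, $\N+\Gamma^\flat$ supports $\Gamma$, so (1) implies (2).

If (2) holds, then $\N+\Gamma^\flat$ derives $\phi^\flat$. By Lemma~\ref{lem:simulate}(2), there are $\gamma_1,\dots,\gamma_n\in\Gamma$ such that $\square\gamma_1\wedge\dots\wedge\square\gamma_n\to\square\phi$ is a theorem of $S4$. This gives (3). Finally, (3) implies (1) by Lemma~\ref{lem:sound}.
\qed
\end{proof}

\section{Greatest Companions}
\label{sec:greatest}

On ground formulas, Definition~\ref{def:support} makes no use of the indexing of $\At$, and so uses nothing that is absent from Sandqvist's semantics. We now determine the schemata that hold in this fragment.

For a base $\B$, let $\IL(\B)$ be the set of pure intuitionistic formulas all of whose ground instances $\B$ supports. Let $\ML(\B)$ be the corresponding set of pure modal formulas. The next theorem realizes the Blok--Esakia correspondence at each base.

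\begin{theorem}
\label{thm:greatest}
For every base $\B$, $\IL(\B)$ is a superintuitionistic logic and $\ML(\B)=\sigma\IL(\B)$. For every normal extension $L$ of $S4$, $\IL(\N+L^\flat)=\rho L$. Consequently, the logics $\ML(\B)$ are exactly the normal extensions of $\Grz$.
\end{theorem}

\begin{proof}
Call ground formulas $\phi$ and $\psi$ equivalent if $\B$ supports $\phi\leftrightarrow\psi$. By Lemma~\ref{lem:sound}, the equivalence classes form an $S4$-algebra, whose logic is $\ML(\B)$. Since $p^q=j_q[p]=(\square p)^q$, each basic sentence is open in this algebra. Every ground formula is a Boolean combination of basic sentences and boxed formulas. So $\ML(\B)$ extends $\Grz$, by Theorem~\ref{thm:known}(2).

By induction, every ground $\phi$ is equivalent to a Boolean combination of translations, and $\square\phi$ to a single translation. For the modal step, put the combination in the form $\bigwedge_i(T\alpha_i\to T\beta_i)$, whose necessitation is equivalent to $T\bigwedge_i(\alpha_i\imp\beta_i)$.

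Let $\alpha$ be pure. Letters occur in $T\alpha$ only directly under $\square$, and $S4$ proves $T\beta\leftrightarrow\square T\beta$. So, up to equivalence, the ground instances of $T\alpha$ are exactly the translations of the ground instances of $\alpha$. Theorem~\ref{thm:godel} now gives $\rho\ML(\B)=\IL(\B)$, and Theorem~\ref{thm:known}(1) gives $\ML(\B)=\sigma\IL(\B)$.

By Lemma~\ref{lem:truth} and Corollary~\ref{cor:all}, $\N+L^\flat$ supports a modal formula $\phi$ iff $|\phi|$ is the class of a member of $L$. If $\alpha'$ is a ground instance of $\alpha$, then $|T\alpha'|$ is the class of a pure instance of $T\alpha$. If $\alpha'$ results from substituting $x^\flat$ for each $x$, then $|T\alpha'|$ is the class of $T\alpha$ itself. By Theorem~\ref{thm:godel}, therefore, $\alpha\in\IL(\N+L^\flat)$ iff $T\alpha\in L$. When $L$ extends $\Grz$, it follows that $\ML(\N+L^\flat)=\sigma\rho L=L$.
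\qed
\end{proof}

\section{Other Normal Modal Logics}
\label{sec:K}

The axioms of $S4$ hold because $\square$ quantifies over all absurdities. Weaker logics result if it quantifies only over absurdities subordinate to the present one. This builds a fixed tree into the vocabulary, much as prefixed tableaux do \cite{Fitting}, but the tree does not vary with the logic.

In this section only, let $\At$ be freely generated by the operations $q\mapsto x_q$ together with further operations $q\mapsto q.i$ for $i\in\mathbb N$. Replace the clause for $\square$ by
\[
(\square\phi)^q=j_q\bigcap_{i\in\mathbb N}\phi^{q.i}.
\]
The other clauses are unchanged, and support still means support with every absurdity.

\begin{theorem}
With this clause, a pure formula is valid iff it is a theorem of $K$. There is a base $\N'$ such that, for every normal modal logic $L$, the pure formulas supported by $\N'+L^\flat$ are exactly the members of $L$.
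\end{theorem}

\begin{proof}
Tautologies, the distribution axiom, and MP are treated as in Lemma~\ref{lem:sound}. Closure under NEC holds because $\phi^*\subseteq(\square\phi)^q$. So the theorems of $K$ are valid. The converse will follow from the case $L=K$ of the second claim.

Let $A=\{b_0,b_1,\dots\}$ be the Lindenbaum algebra of $K$. Regard it as a Heyting algebra with its Boolean implication, so that $A_e=\{b:b\geq e\}$. We define $e(q)\in A$ and Boolean homomorphisms $h_q:A\to A_{e(q)}$ by recursion.
\begin{itemize}
\item Put $e(\phi^\flat)=\phi$ and $e(x_q)=h_q(x)$. For $r$ of either form, put $h_r(b)=b\vee e(r)$.
\item Put $e(q.i)=h_q(\square b_i)$. The map $l(b)=h_q(\square(b_i\vee b))$ from $A$ to $A_{e(q.i)}$ preserves $0$, $1$, and $\wedge$. Let $h_{q.i}\geq l$ be given by Lemma~\ref{lem:select}.
\end{itemize}
Then $h_q(\square b)\leq h_{q.i}(b)$ for all $i$. Equality holds when $b=b_i$, because $l(\neg b_i)=1$.

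Put $\N'=\N(e)$. As in Lemma~\ref{lem:truth}, $\phi^q\approx\langle h_q(\phi)\rangle$ for every pure $\phi$. The modal case is now
\[
(\square\phi)^q\approx j_q\bigcap_i\langle h_{q.i}(\phi)\rangle=j_q\langle h_q(\square\phi)\rangle\approx\langle h_q(\square\phi)\rangle.
\]

Regard $L$ as a filter of $A$ closed under $\square$. By Lemma~\ref{lem:simulate}(2), $\N'+L^\flat$ supports $\phi$ iff $h_q(\phi)\in L$ for all $q$. Each $h_q$ maps $L$ into $L$, by induction on $q$, using $h_q(\square b)\leq h_{q.i}(b)$. For $q=\bot^\flat$, $h_q$ is the identity. So the condition holds iff $\phi\in L$.
\qed
\end{proof}

\section{Completeness and Incompleteness for Frame Conditions}
\label{sec:frames}

We turn to the semantics of \cite{EP} and ask which of the logics of Corollary~\ref{cor:all} it can reach. In this section, as in \cite{EP}, the letters themselves serve as basic sentences and bases contain only production rules. A base is \emph{consistent} if some letter is underivable in it. Let $\Omega$ be the set of bases and $X$ the set of consistent bases. Put $\cont=2^{\aleph_0}$, and write $\R[\B]=\{\C:\R\B\C\}$.

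\begin{definition}
\label{def:relation}
A relation $\R$ on $\Omega$ is a \emph{modal relation} if the following hold:
\begin{enumerate}[label=(\alph*)]
\item every inconsistent base has a successor, and has only inconsistent successors;
\item consistent bases have only consistent successors;
\item if $\B$ is consistent and $\R\B\C$, then $\R\M\C$ for some maximally-consistent $\M\supseteq\B$;
\item if $\B$ is consistent, $\R\B\C$, and $\D\subseteq\B$, then $\R\D\C$.
\end{enumerate}
The relation $\Vdash_{\B,\R}$ treats letters, $\bot$, and $\to$ as Section~\ref{sec:ipl} treats basic sentences, $\bot$, and $\imp$. We have $\Vdash_{\B,\R}\square\phi$ iff $\Vdash_{\D,\R}\phi$ whenever $\C\supseteq\B$ and $\R\C\D$.
\end{definition}

\begin{remark}
This amends the wording of \cite{EP} in two places, in both cases to what the proofs there use. First, (d) is stated there for all $\B$. Taking $\D=\emptyset$ shows that this contradicts (a) and (b).

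Second, (c) there asks only that a non-maximal $\B$ have some proper extension related to $\C$. This does not secure classical logic. Let $U$ be the set of infinite consistent bases that derive $x$. Relate consistent $\B$ and $\C$ iff $\B\notin U$ or $\C\in U$, and relate each inconsistent base to itself. This preorder satisfies (a), (b), (d), and the weaker form of (c). A consistent base supports $\square x$ iff it is in $U$. So $\{\Rightarrow x\}$ supports $\neg\neg\square x$ but not $\square x$.
\end{remark}

A \emph{frame condition} is any class $\mathcal K$ of Kripke frames that is closed under isomorphism; it need not be first-order. It \emph{yields} the set of those $\phi$ such that $\Vdash_{\B,\R}\phi$ for all $\B$ and all modal relations $\R$ with $(\Omega,\R)\in\mathcal K$.

\begin{theorem}
\label{thm:frames}
The following are equivalent for every normal extension $L$ of $S4$:
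\begin{enumerate}
\item some frame condition yields $L$;
\item the condition of being a Kripke frame for $L$ yields $L$;
\item $L=\tau J$, where $J$ is the logic of a class of posets of cardinality at most $\cont$ and is closed under the rule
\[
\frac{x\vee(x\imp\alpha)}{\alpha}\quad(x\mbox{ not in }\alpha).\tag{$\Delta$}
\]
\end{enumerate}
\end{theorem}

We need two lemmas. The first rests on the correspondence between maximally-consistent bases and valuations used in \cite{EP,Makinson}.

Let $W$ be the set of proper subsets of the set of letters, and call its members \emph{worlds}. Let $\Mod(\B)$ be the set of worlds closed under the rules of $\B$. It is empty if $\B$ is inconsistent. Otherwise it has a least member, the set of derivable letters. Let $\M_v$ be the set of all rules under which $v$ is closed. It derives exactly the letters in $v$. Adding any further rule makes some $x\notin v$ derivable, and then every letter is derivable. So the bases $\M_v$ are exactly the maximally-consistent ones, and $\Mod(\M_v)=\{v\}$. Conditions (c) and (d) together say that
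\begin{equation}
\label{eq:union}
\R[\B]=\bigcup_{v\in\Mod(\B)}\R[\M_v]\qquad\mbox{for all }\B\in X.
\end{equation}
Rules $x\Rightarrow x$ may be added or removed freely, so every value of $\Mod$ is taken by exactly $\cont$ bases.

Let $\mathbf K(\R)$ be the Kripke model on $W$ in which $x$ is true at $v$ iff $x\in v$, and $v$ \emph{sees} $w$ iff $w\in\Mod(\C)$ for some $\C\in\R[\M_v]$.

\begin{lemma}
\label{lem:kripke}
For a modal relation $\R$, we have $\Vdash_{\B,\R}\phi$ iff $\phi$ is true in $\mathbf K(\R)$ at every world of $\Mod(\B)$.
\end{lemma}

\begin{proof}
We use induction on $\phi$. Letters and $\bot$ are covered by the remarks above. For $\to$, one direction uses the extensions $\M_v$ with $v\in\Mod(\B)$, and the other uses $\Mod(\C)\subseteq\Mod(\B)$ for $\C\supseteq\B$. For $\square\phi$, inconsistent extensions impose no requirement, by (a) and the induction hypothesis. By (\ref{eq:union}), the successors of consistent extensions of $\B$ are exactly the members of the sets $\R[\M_v]$ with $v\in\Mod(\B)$. Apply the induction hypothesis to them.
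\qed
\end{proof}

The second lemma lets us place prescribed valuations among the bases. Relative to a finite set $F$ of letters, the \emph{colour} of a world of any model is the set of letters of $F$ true there.

\begin{lemma}
\label{lem:layout}
Let $|I|\leq\cont$ and $t\in I$, and prescribe a non-empty set of colours for each $c\in I\setminus\{t\}$. There are partitions $(Z_c)_{c\in I}$ of $W$ and $(X_c)_{c\in I}$ of $X$, which we call a \emph{layout}, such that:
\begin{enumerate}
\item for $c\neq t$, the worlds of $Z_c$ have exactly the prescribed colours, and $X_c$ consists of the bases with $\Mod(\B)=\{v\}$ for some $v\in Z_c$;
\item $Z_t$ has worlds of all colours, and $X_t$ consists of the bases for which $\Mod(\B)$ meets $Z_t$.
\end{enumerate}
Each $X_c$ has cardinality $\cont$. If $S_c\subseteq S_t\subseteq X$ for all $c$, then putting $\R[\B]=S_c$ for $\B\in X_c$ satisfies (b), (c), and (d).
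\end{lemma}

\begin{proof}
Divide the letters outside $F$ into pairs. There are $\cont$ sets that consist of exactly one letter from each pair, and they are pairwise incomparable. Assign a different one to each $c\neq t$ and each colour prescribed for $c$, and add that colour to it. The resulting worlds form the sets $Z_c$. Let $Z_t$ consist of the remaining worlds, which include all finite sets.

If $\B$ is consistent and $\Mod(\B)$ misses $Z_t$, then $\Mod(\B)$ is an antichain with a least member, and hence a singleton. So the $X_c$ partition $X$. For $v\in Z_c$, all $\cont$ bases with $\Mod(\B)=\{v\}$, including $\M_v$, lie in $X_c$. Equation (\ref{eq:union}) now follows from (1), (2), and $S_c\subseteq S_t$.
\qed
\end{proof}

The harder direction of Theorem~\ref{thm:frames} is from (1) to (3). The idea is that a frame condition cannot tell which rules a base contains. We may therefore rearrange the bases, and $L$ must remain valid.

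\begin{proof}[of Theorem~\ref{thm:frames}]
Clearly (2) implies (1).

\medskip\noindent\emph{(3) implies (2).}
Let $\R$ be a modal relation whose frame validates $L$, so that $\R$ is a preorder. If $w\in\Mod(\C)$, then $\M_w\in\R[\M_w]\subseteq\R[\C]$. By transitivity, it follows that $v$ sees $w$ iff $\R\M_v\M_w$. Each consistent $\B$ lies in $\R[\B]$, and hence in $\R[\M_v]$ for some $v\in\Mod(\B)$. Then $\B$ and $\M_v$ are in the same cluster. So the frame of $\mathbf K(\R)$ has the same skeleton as the generated subframe $(X,\R)$. It validates $\tau J$ by Theorem~\ref{thm:known}(3). By Lemma~\ref{lem:kripke}, all of $L$ is yielded.

Conversely, let $\phi\notin\tau J$. Consider the posets ${\uparrow}s$, where $s$ is a point other than the root in a rooted poset $P$ that validates $J$ and has cardinality at most $\cont$. Their logic is $J$. Indeed, if $\alpha\notin J$, then $x\vee(x\imp\alpha)\notin J$ for fresh $x$, by ($\Delta$). This formula fails at the root of some such $P$, and so $\alpha$ fails at a point other than the root.

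By Theorem~\ref{thm:known}(4), $\phi$ therefore fails in a model $G$ on a preorder whose skeleton is such a poset ${\uparrow}s\subseteq P$. Let $F$ be the set of letters of $\phi$. Take a layout with $I=P$ and $t$ the root, in which $Z_c$ has exactly the colours of the cluster $c$ of $G$ whenever $c\geq s$. Relate $\B\in X_c$ to $\C\in X_d$ iff $c\leq d$, and relate each inconsistent base only to itself.

By Lemma~\ref{lem:layout}, this is a modal relation $\R$. Its skeleton is the disjoint union of $P$ and one-point posets. As $J$ is consistent, $(\Omega,\R)$ validates $\tau J$. In $\mathbf K(\R)$, a world of $Z_c$ sees a world of $Z_d$ iff $c\leq d$. So matching worlds of equal colour in corresponding clusters is a bisimulation between $G$ and a generated submodel of $\mathbf K(\R)$, for the letters in $F$. Hence $\phi$ is not yielded.

\medskip\noindent\emph{(1) implies (3).}
Let $\mathcal K$ yield $L$, and let $\R$ be a modal relation with $(\Omega,\R)\in\mathcal K$. Divide $X$ into \emph{types}, two bases having the same type iff they have the same successors. Write $\R[c]$ for the successors of the members of type $c$. The type of a world $v$ is that of $\M_v$. Let $t$ be the type of the empty base. By (\ref{eq:union}), each type has cardinality $\cont$, and $\R[c]\subseteq\R[t]$ for all $c$. Define
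\[
c\preceq d\quad\mbox{iff}\quad|d\setminus\R[c]|<\cont\ \mbox{ or }\ |t\setminus\R[c]|<\cont.
\]

Take any layout indexed by the types, with $t$ distinguished. Take any permutation $\theta$ of $\Omega$ that maps each $X_c$ onto $c$ and fixes the inconsistent bases. Define $\R'\B\C$ iff $\R(\theta\B)(\theta\C)$. We call $\R'$ a \emph{copy} of $\R$. It is a modal relation by Lemma~\ref{lem:layout}, and it is isomorphic to $\R$. So $L$ is true throughout $\mathbf K(\R')$. The types of $\R'$ are the sets $X_c$, the worlds of type $X_c$ are those in $Z_c$, and $\theta$ preserves and reflects $\preceq$.

\medskip\noindent\emph{Step 1. If $v$ and $w$ have types $c\preceq d$, then $v$ sees $w$.}
There are $\cont$ bases with $\Mod(\C)=\{w\}$, all of type $d$, and $\cont$ bases with $\Mod(\C)=W$, all of type $t$. So $\R[c]$ contains a base of one of these two kinds. The same holds in every copy.

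\medskip\noindent\emph{Step 2. We have (i) $b\preceq b$ for all $b$, and (ii) if $\R[b]$ meets $c$ and $c\preceq d$, then $b\preceq d$.}
Suppose that $b\not\preceq d$, so that $d\setminus\R[b]$ and $t\setminus\R[b]$ both have cardinality $\cont$. Let $F=\{x\}$. Take a layout in which every block of $W$ has a world without $x$, $Z_d$ also has a world with $x$, and no world outside $Z_d\cup Z_t$ contains $x$.

Call $\C$ \emph{marked} if some world of $\Mod(\C)$ contains $x$. The marked bases lie in $X_d\cup X_t$, and every block of $X$ has $\cont$ unmarked members. So we can choose $\theta$ to send every marked base outside $\R[b]$. To do so, split each of $d\setminus\R[b]$ and $t\setminus\R[b]$ into two sets of cardinality $\cont$, and reserve one of the two for the marked bases. In the resulting copy, no world of $Z_b$ sees a world containing $x$.

If $d=b$, then $x\to\lozenge x$ fails at a world of $Z_b$. This contradiction proves (i). For (ii), take $\C\in\R[b]\cap c$ and $u\in Z_c$ with $x\notin u$. As $\M_u$ is unmarked and $\C$ is not reserved, we may also require $\theta(\M_u)=\C$. Then every world of $Z_b$ sees $u$. By Step~1, $u$ sees a world of $Z_d$ that contains $x$. So $\lozenge\lozenge x\to\lozenge x$ fails, which is again a contradiction.

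\medskip\noindent\emph{Step 3. The relation $\preceq$ is a preorder with root $t$. A world sees another iff their types are related by $\preceq$. Every cluster of types contains the type of a world.}

Suppose $b\preceq c\preceq d$. Either $|t\setminus\R[b]|<\cont$ or $\R[b]$ meets $c$, and in both cases $b\preceq d$. With (i), this makes $\preceq$ a preorder. From (i) and the definition of $\preceq$, we also obtain
\begin{center}
(iii)\quad if $\R[d]\subseteq\R[c]$, then $c\preceq d$.
\end{center}
In particular, $t$ is a root.

Let $v$ and $w$ have types $b$ and $d$, and let $v$ see $w$ through a base of type $c$. Then $\R[b]$ meets $c$, and $\R[d]\subseteq\R[c]$ by (\ref{eq:union}). So $b\preceq d$, by (iii) and (ii). Step~1 is the converse.

Finally, let $\B$ have type $c$. By (i), $\R[c]$ meets $c$ or $t$. By (\ref{eq:union}), some $v\in\Mod(\B)$ has a type $b$ such that $\R[b]$ meets $c$ or $t$. Then $b\preceq c$ by (ii), and $c\preceq b$ by (iii).

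\medskip
The types $c$ with $c\not\preceq t$ form an upward closed set $Q$. Let $P_\R$ be its skeleton, which has cardinality at most $\cont$.

\medskip\noindent\emph{Step 4. Every preorder with skeleton $P_\R$ validates $L$.}
Let $G$ be a model on such a preorder, let $\phi\in L$, and let $F$ be the set of letters of $\phi$. Take a copy $\R'$ in which, for $c\in Q$, $Z_c$ has exactly the colours of the corresponding cluster of $G$. This is possible because $t\notin Q$. By Step~3, applied to $\R'$, matching worlds of equal colour in corresponding clusters is a bisimulation between $G$ and a generated submodel of $\mathbf K(\R')$. So $\phi$ is true throughout $G$.

\medskip\noindent\emph{Step 5. Conclusion.}
Let $J$ be the logic of the non-empty posets $P_\R$, as $\R$ ranges over the modal relations with frame in $\mathcal K$. Let $\phi\notin L$, and let $x$ not occur in $\phi$. Then $\square x\to\phi\notin L$, as substituting $\top$ for $x$ shows. So $\square x\wedge\neg\phi$ is true at a world $v$ of some such $\mathbf K(\R)$.

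This world does not see the world $\emptyset$, so its type is in $Q$. By Step~3, the worlds with types in $Q$ form a generated subframe with skeleton $P_\R$, and this frame refutes $\phi$. Together with Step~4, this shows that $L$ is the logic of the preorders whose skeletons are among the $P_\R$. By Theorem~\ref{thm:known}(4), $L=\tau J$.

For ($\Delta$), let $\alpha\notin J$ and apply the same argument to $\phi=T\alpha$. By Step~3, some world of $\mathbf K(\R)$ has its type in the cluster of $t$, and so sees both $\emptyset$ and $v$. That world refutes $\square x\vee\square(\square x\to T\alpha)$. Hence $x\vee(x\imp\alpha)\notin J$.
\qed
\end{proof}

\begin{corollary}
For the modal relations of Definition~\ref{def:relation}, the usual frame conditions yield $S4$, $S4.2$, and $S4.3$. No frame condition yields $S5$, a Kripke incomplete extension of $S4$, or a consistent normal extension of $S4$ containing $\square\lozenge x\to\lozenge\square x$, such as $\Grz$.
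\end{corollary}

\begin{proof}
The first three logics are $\tau J$, where $J$ is the logic of the finite rooted posets, of those with a greatest element, and of the finite chains, respectively \cite{CZ}. Each class is closed under adding a new root. If $\alpha$ fails in $P$, add a root and make $x$ true exactly on $P$. Then $x\vee(x\imp\alpha)$ fails at the new root, so ($\Delta$) holds.

The logic $\rho S5$ is classical logic, which contains $x\vee(x\imp\bot)$ but not $\bot$. Every logic satisfying (3) is Kripke complete, by Theorem~\ref{thm:known}(4). Finally, every consistent $\tau J$ is contained in $S5$, which does not contain $\square\lozenge x\to\lozenge\square x$.
\qed
\end{proof}

This settles, above $S4$, the question in \cite{EP} about Sahlqvist correspondence. A Sahlqvist logic $L\supseteq S4$ is the logic of its canonical frame, which has at most $\cont$ points. So its first-order correspondent yields $L$ exactly when $L=\tau\rho L$ and $\rho L$ is closed under ($\Delta$). When the correspondent fails, no other frame condition can replace it. In particular, the change to the notion of modal relation made for $S5$ in \cite{EPS5} could not have been avoided by choosing a different frame condition.

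\section{Conclusion}

We have given a base-extension semantics for classical modal logic in which necessity is explained by quantification over basic sentences, as $\vee$ and $\bot$ are in Sandqvist's semantics. It agrees with that semantics under G\"odel's translation at every base. Its logic is $S4$, and every modal companion of every superintuitionistic logic is obtained by adding atomic axioms to one base. Its ground fragment gives exactly the greatest companions. Among the extensions of $S4$, frame conditions on the modal relations of Definition~\ref{def:relation} give only least companions, and we have characterized those that they give.

Several questions remain. The bases of Corollary~\ref{cor:all} select a logic by naming the instances of its axioms, and it would be useful to know which logics can be selected by structural conditions on bases. Theorem~\ref{thm:frames} uses both reflexivity and transitivity, and we do not know the corresponding classification outside the extensions of $S4$. Finally, the translation of Flagg and Friedman applies to predicate logic and arithmetic, which suggests a similar treatment of quantified modal logic.

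\end{document}
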